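# Minimal Rényi entropy for suprema of Gaussian processes and for distances in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Saeb (2014) studies how fast the Rényi entropy of a normalized iid maximum approaches that of its max stable limit. We show that in two large classes of dependent extremes the Gumbel entropy is an asymptotic lower bound. Let $M$ be the supremum of a bounded separable centered Gaussian process with unit variances and arbitrary correlations. As $EM\to\infty$, every Rényi entropy of $(EM)M$, and its variance, is at least that of the Gumbel law minus $o(1)$, uniformly over all such processes. The bounds are sharp. Asymptotic equality for one finite order, or for the variance, forces uniform convergence of the centered density to the Gumbel density. The same lower bounds and criterion hold, as $d\to\infty$, for $-d\log\operatorname{dist}(Y,A)$, where $Y$ is uniform on a flat $d$-dimensional torus and $A$ is any nonempty finite subset. The proof rests on a positivity principle for near-maximizers of Gaussian fields that needs no perturbation. We also show that limit laws on this scale need not be randomly shifted Gumbel laws.

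**Keywords:** Rényi entropy, Gumbel law, Gaussian process, Density bounds, Positivity principle.

**MSC 2010 classification:** 60G70, 60G15, 94A17

## 1. Introduction

For a density $g$, the Rényi entropy of order $\beta\in(0,1)\cup(1,\infty)$ is
$$H_\beta(g)=\frac1{1-\beta}\log\int g^\beta .$$
The family is completed by the Shannon entropy $H_1(g)=-\int g\log g$ and by $H_\infty(g)=-\log\|g\|_\infty$.

Linnik (1959) and Barron (1986) followed the central limit theorem through entropy. This is possible because the normal law is extremal for entropy at a given variance, so that convergence of one number implies convergence of densities. For maxima of iid variables in a domain of attraction, Saeb (2014) studies rates for $H_\beta$, and Johnson (2024) proves convergence in relative entropy under von Mises conditions. There the limit law is known beforehand and independence gives the density explicitly.

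The Gumbel law has distribution function $\Lambda(x)=\exp(-e^{-x})$, density $\lambda=\Lambda'$ and variance $\pi^2/6$. Its entropies are
$$H_\beta(\lambda)=\frac{\log\Gamma(\beta)-\beta\log\beta}{1-\beta},\qquad H_1(\lambda)=1-\Gamma'(1),\qquad H_\infty(\lambda)=1 .$$
It solves the equation $\lambda=\psi(\Lambda)$, where
$$\psi(p)=p\log(1/p),\qquad \psi(0)=0 .$$

Maxima of dependent Gaussian variables may converge to $\Lambda$ (Berman, 1964), to a randomly shifted Gumbel law (Mittal and Ylvisaker, 1975; Bramson et al., 2016), or to other laws. For arbitrary correlations, Šidák (1967) and Mulgund (2026) compare the size of the maximum with that in a reference model. Its spread has been bounded up to constant factors. For $n$ variables of unit variance, the argument of Nazarov (2003) bounds the density by $\sqrt{2\log n}+2$; see Chernozhukov et al. (2017) and Cattaneo et al. (2025). Density bounds of order $EM$ are in Chernozhukov et al. (2015) and in arXiv:2612.24214. Ding et al. (2015) and Giessing (2023) prove $\operatorname{Var}M\ge c(1+EM)^{-2}$ for centered fields of unit variance, the latter with $c=1/225$. These bounds do not identify an extremal law.

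We show that the Gumbel law is extremal in the following three families. Each consists of variables $W$ with a size parameter $\tau$.

- **(G)** $M$ is the supremum of an almost surely bounded separable centered Gaussian process with unit variances. Here $\tau=EM$ and $W=\tau M$.
- **(D)** $Y$ is uniform on a flat torus of dimension $d$, and $A$ is a nonempty finite subset of the torus. Here $\tau=d$ and $W=-d\log\operatorname{dist}(Y,A)$.
- **(N)** $M$ is the maximum of $n$ jointly Gaussian variables with arbitrary means and with variances at least one. Here $\tau=\sqrt{2\log n}$ and $W=\tau M$.

In (G) and (D) there is no restriction on the number of points, and the scale does not involve it. We prove that the distribution function $G$ and the density $g$ of $W$ satisfy
$$g\le\psi(G)+o(1)\qquad(\tau\to\infty),\tag{1.1}$$
uniformly over each family and over the real line. Thus the equation that defines the Gumbel law holds asymptotically as an inequality, whatever the dependence. In (G) this gives
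$$H_\beta(\text{density of }M)\ge H_\beta(\lambda)-\log EM-o(1),\qquad \operatorname{Var}M\ge\frac{\pi^2/6-o(1)}{(EM)^2}.$$
It also gives a criterion of Linnik's kind: in all three families, convergence of one entropy of finite order to the Gumbel value forces uniform convergence of the centered densities. We obtain no explicit rate for the $o(1)$ in (1.1).

Several ideas in the proof have earlier sources. Theorem 2.1 is an analogue of Talagrand's positivity principle, which is derived from the Ghirlanda–Guerra identities and so normally requires perturbing the field (Talagrand, 2011; Panchenko, 2013). We use instead a sign argument of the type in Hu (1997). Lemma 2.2 is Nazarov's argument. Entropy is bounded by a change of variables, as in Talagrand (1996). The form of (1.1) was suggested by bounds for Boolean formulas due to Paturi et al. (1999) and Traxler (2009). In (D), the bound (1.1) asymptotically sharpens the inequality $g\le1-G$, which goes back to Kneser (1951).

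Section 2 proves (1.1). Section 3 contains the entropy theorems, their sharpness, and a limit law in (G) that has no Gumbel convolution factor. Quoted results are collected in Appendix A.

## 2. Bounds for the density function

Throughout, $\gamma$ is the standard Gaussian measure, $X$ has law $\gamma$, and $u_1,\dots,u_n$ are unit vectors. We write $a_-=\max(-a,0)$.

### 2.1. Near-maximizers

**Lemma 2.1.** Let $k_1,k_2$ be convex Lipschitz functions on $\mathbb R^d$, let $c\ge0$, and let $Z,Z'$ be independent with law $\gamma$. Then
$$Ek_1\big(Z-c\nabla k_2(Z)\big)\le Ek_1\big(Z-c\nabla k_2(Z')\big).$$

*Proof.* By Gaussian mollification we may assume that $k_1,k_2$ are smooth, with bounded derivatives of every positive order. Put $Z_\rho=\rho Z+\sqrt{1-\rho^2}\,Z'$. By Theorem A.1,
$$\frac{d}{d\rho}Ek_1\big(Z-c\nabla k_2(Z_\rho)\big)=-c\,E\operatorname{tr}\Big[\nabla^2k_1\big(Z-c\nabla k_2(Z_\rho)\big)\nabla^2k_2(Z_\rho)\Big].$$
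Both Hessians are positive semidefinite, so the derivative is nonpositive. ∎

Let $h(x)=\max_i(b_i+\langle x,u_i\rangle)$, with arbitrary real $b_i$. Call $d_i(x)=h(x)-b_i-\langle x,u_i\rangle$ the gap of $i$ at $x$. For $t,D>0$ put
$$\zeta_D(x)=\max\{\langle u_i,u_j\rangle_-:\ d_i(x)\le D/t,\ d_j(x)\le D/t\}.$$

**Theorem 2.1.** For every $D$ we have $E\zeta_D(X)\to0$ as $t\to\infty$, uniformly over all dimensions, all $n$, all $b_i$ and all $u_i$ with $E\max_i\langle X,u_i\rangle\le2t$.

*Proof.* We may assume that the $u_i$ are distinct. The maximizing index $I(x)$ is then unique almost everywhere, and $u(x)=u_{I(x)}=\nabla h(x)$.

*Step 1: one of the two indices is the maximizer.* Put
$$\theta_D(x)=\max\{\langle u(x),u_j\rangle_-:d_j(x)\le D/t\}.$$
We show that $E\theta_D(X)\to0$.

Write $X=B_1$ for a Brownian motion $B$, and abbreviate $I=I(X)$, $u=u(X)$. Let $\mathcal F_s$ be generated by $B$ up to time $1-s^2$, and let $m_s=E[u\mid\mathcal F_s]$. Fix $0<r<s\le1$ and $c>0$, and put $\Delta=E|m_r|^2-E|m_s|^2\ge0$.

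Given $\mathcal F_s$, we have $X=B_{1-s^2}+sZ$. The function $y\mapsto E[h(X+y)\mid\mathcal F_s]$ has gradient $m_s$ at $0$. Its Hessian is at most $1/s$, by Gaussian integration by parts and $|\nabla h|\le1$. Lemma 2.1, with $k_1=k_2=h(B_{1-s^2}+s\,\cdot)$ and constant $c/s^2$, therefore gives
$$Eh(X-cu)\le Eh(X)-cE|m_s|^2+\frac{c^2}{2s}.\tag{2.1}$$

The affine function $h_r(x)=E[b_I\mid\mathcal F_r]+\langle x,m_r\rangle$ lies below $h$. Since $E[B_{1-r^2}\mid X]=(1-r^2)X$,
$$E[h(X)-h_r(X)]=r^2E\langle X,u\rangle\le2r^2t .$$
Hence $R=h(X-cu)-h_r(X-cu)$ is nonnegative, and by (2.1)
$$ER\le2r^2t+\frac{c^2}{2s}+c\Delta .$$
For every $j$ we have $h(X-cu)\ge h(X)-d_j(X)-c\langle u,u_j\rangle$. Also $h_r(X-cu)\le h(X)-c\langle u,m_r\rangle$. Therefore
$$\langle u,m_r-u_j\rangle\le\frac{R+d_j(X)}{c}.\tag{2.2}$$

Given $\mathcal F_r$, let $I'$ be a copy of $I$ independent of $X$, and put $u'=u_{I'}$. Then $Ed_{I'}(X)\le2r^2t$. By (2.2), the positive part of $\langle u,m_r-u'\rangle$ has mean at most
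$$e_0=\frac{4r^2t}{c}+\frac{c}{2s}+\Delta .$$
The variable itself has mean zero, so $E|\langle u,m_r-u'\rangle|\le2e_0$. Conditioning on $\mathcal F_r$ and $I'$ gives $E|\langle m_r,m_r-u'\rangle|\le2e_0$. As $(m_r,u')$ has the law of $(m_r,u)$, it follows that $E\langle u,m_r\rangle_-\le2e_0$. Using (2.2) again,
$$E\theta_D(X)\le3e_0+\frac D{ct}.$$

Fix an integer $J$ and let $\sigma_k=t^{4^{k-J}}$ for $0\le k\le J$. The function $s\mapsto E|m_s|^2$ is monotone with values in $[0,1]$. So for some $k<J$, the choice $\sigma=\sigma_k$, $r=\sigma/t$, $s=\sigma^4/t$ gives $\Delta\le1/J$. Take $c=\sigma^3/t$. Then $e_0\le5/\sigma+1/J$ and $D/(ct)=D/\sigma^3$. Let $t\to\infty$ and then $J\to\infty$.

*Step 2: arbitrary pairs.* Let $v=u_i$ and $v'=u_j$ be a measurably chosen pair attaining $\zeta_D(X)$. Let $Z$ be an independent copy of $X$, fix $a>0$, and put
$$\tilde X=\sqrt{1-t^{-2}}\,X+Z/t,\qquad \hat X=\tilde X+av/t .$$
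Then $\tilde X$ has law $\gamma$. The variables $U=t\,d_i(\tilde X)$ and $U'=t\,d_j(\tilde X)$ have means at most $D+2$, because $1-\sqrt{1-t^{-2}}\le t^{-2}$ and $E\max_l\langle X,u_l\rangle\le2t$.

Comparing $i$ with the maximizer at $\hat X$ gives $a(1-\langle v,u(\hat X)\rangle)\le U$, that is, $|u(\hat X)-v|^2\le2U/a$. Also $t\,d_j(\hat X)\le U'+2a$. Thus, for every $D'$,
$$\zeta_D(X)\le\sqrt{2U/a}+\theta_{D'}(\hat X)+\mathbf 1\{U'+2a>D'\}.$$

The law of $(X,Z+av)$ has density $\exp(a\langle Z,v\rangle-a^2/2)$ with respect to that of $(X,Z)$. By the Cauchy–Schwarz inequality and Step 1,
$$E\theta_{D'}(\hat X)\le e^{a^2/2}\big(E\theta_{D'}(X)\big)^{1/2}\to0 .$$
Let $t\to\infty$, then $D'\to\infty$, then $a\to\infty$. ∎

By uniformity, the $b_i$ may be random and independent of $X$. For example, consider a fixed mixed $p$-spin model on $\{-1,1\}^N$ with a nonzero odd term. Taking $t=\sqrt N$ shows that, with probability tending to one, all configurations within $O(1)$ of the ground state energy have overlaps at least $-o(1)$.

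### 2.2. Gaussian polyhedra

Suppose first that $u_1,\dots,u_n$ is a basis of $\mathbb R^n$, that all $b_i=0$, and that $t\ge2$. Let $F$ and $f$ be the distribution function and density of $\max_i\langle X,u_i\rangle$. Put
$$\xi_i(x)=t(\langle x,u_i\rangle-t),\qquad K=\{\max_i\xi_i\le0\},\qquad K^+=\{\max_i\xi_i\le1\}.$$
Let $\nu$ be $1/t$ times the Gaussian surface measure on $\partial K$, and let $u=u(x)$ be the outer normal. Then $\gamma(K)=F(t)$ and $\nu(\partial K)=f(t)/t$.

**Lemma 2.2.** For every Borel function $\chi\ge0$,
$$\int_0^1\!\!\int_{\partial K}\chi(x+su/t)\,\nu(dx)\,ds\le4E\chi(X).$$
The same holds for $K^+$. In particular $f(t)\le4t$.

*Proof.* The outward normal rays from relatively interior points of the facets are disjoint. Along the first $1/t$ of such a ray, the Gaussian density falls by a factor of at most $\exp(1+3/(2t^2))<4$. ∎

**Lemma 2.3.** As $t\to\infty$, uniformly over all $n$ and all bases of unit vectors,
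$$f(t)/t\le\psi(F(t))+o(1).$$

*Proof.* Consider a sequence of bases with $t\to\infty$ along which $f(t)/t\to A_0$ and $F(t)\to p_0$. We must show that $A_0\le\psi(p_0)$.

If $E\max_i\langle X,u_i\rangle>2t$ along a subsequence, then Lemma 2.2 and Theorem A.3 give $f(t)/t\le4\gamma(K^+)\to0$ there. So we may assume that Theorem 2.1 applies. Moving $x$ by at most $1/t$ changes each gap by at most $2/t$. Hence, for every $D$,
$$E\zeta_D(X)\to0,\qquad \int\zeta_D\,d\nu\le4E\zeta_{D+2}(X)\to0.\tag{2.3}$$

Fix $\eta\in(0,1/2)$ and put $\kappa=1/(1-\eta)$. Below, $\ell\ge0$ is a parameter. The symbol $o(1)$ denotes a quantity that tends to zero for each $\ell$ and is bounded by a polynomial in $\ell$, uniformly along the sequence.

*Step 1: a regularized projection.* Define
$$Q(x,\ell)=\max_{z\in[0,\infty)^n}\Big\{\sum_iz_i(\xi_i(x)+\ell)-\frac12\Big|\sum_iz_iu_i\Big|^2-\frac\eta2\Big(\sum_iz_i\Big)^2\Big\}.$$
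The objective is a strictly concave quadratic. Its maximizer $z=z(x,\ell)$ is unique, continuous and piecewise affine. Put $w=\sum z_iu_i$ and $L=\sum z_i$. The function $Q$ is convex, with $\nabla_xQ=tw$ and $\partial_\ell Q=L$. The optimality conditions are
$$\xi_i+\ell\le\langle w,u_i\rangle+\eta L,\quad\text{with equality on }S=\{i:z_i>0\}.\tag{2.4}$$

Let $U_S$ have columns $u_i$, $i\in S$, and put $C=U_S^TU_S+\eta\mathbf 1\mathbf 1^T$. Then $z_S=C^{-1}(\xi_S+\ell\mathbf 1)$. So almost everywhere
$$\Pi:=t^{-1}D_xw=U_SC^{-1}U_S^T,\qquad 0\preceq\Pi\preceq \mathrm{Id},\tag{2.5}$$
$$t^{-1}\partial_{u_i}z_i=1-\eta\,\partial_\ell z_i\qquad(i\in S).\tag{2.6}$$

Now let $x\in K$. Multiplying (2.4) by $z_i$ and summing gives $2Q=|w|^2+\eta L^2\le\ell L$. Therefore
$$L\le\ell/\eta,\qquad |w|\le\ell/\sqrt\eta,\qquad -2\ell/\eta\le\xi_i\le0\quad(i\in S).\tag{2.7}$$
Write $\zeta=\zeta_{2\ell/\eta}(x)$. For $i\in S$ we have $z_i-\zeta L\le\langle w,u_i\rangle\le\ell$. Consequently
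$$\sum z_i^2\le2Q+\zeta L^2.\tag{2.8}$$
On $\partial K$, treating the two signs of $\langle u,u_i\rangle$ separately, we also get
$$\sum\langle u,u_i\rangle z_i^2\le\ell\langle w,u\rangle+\zeta L\max(L,\ell).\tag{2.9}$$
Finally, (2.4) for the index of the facet gives
$$\langle w,u\rangle\ge\ell-\eta L\ge0\quad\text{on }\partial K.\tag{2.10}$$

*Step 2: growth in $\ell$.* Define functions of $\ell$ by
$$a=\int_KL\,d\gamma,\qquad b=\int_KQ\,d\gamma,\qquad q=\frac12\int_K\sum z_i^2\,d\gamma,$$
$$N=\int_K\operatorname{tr}\Pi\,d\gamma,\qquad v=\int\langle w,u\rangle\,d\nu .$$
Then $b'=a$ and $b(0)=q(0)=0$. For a locally Lipschitz field $V$ with $V$ and $DV$ of polynomial growth, the divergence theorem reads
$$t^{-1}\int_K(\operatorname{div}V-\langle x,V\rangle)\,d\gamma=\int\langle V,u\rangle\,d\nu .$$
By (2.7), $\langle x,u_i\rangle/t=1+o(1)$ for $x\in K$ and $i\in S$. The choice $V=w$ gives
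$$N=a+v+o(1).\tag{2.11}$$
The choice $V=\frac12\sum z_i^2u_i$, together with (2.3), (2.6) and (2.9), gives for almost every $\ell$
$$a-\eta q'-q\le\ell v/2+o(1).$$
By (2.8), $q\le b+o(1)$. Integrating in $\ell$,
$$(1-\eta)b(\ell)\le\int_0^\ell\big(b(s)+sv(s)/2\big)\,ds+o(1).$$
Gronwall's inequality yields
$$b(\ell)\le b^*(\ell)+o(1),\qquad b^*(\ell)=\frac\kappa2\int_0^\ell e^{\kappa(\ell-s)}s\,v(s)\,ds.\tag{2.12}$$
The error is still polynomially bounded, since $b\le\ell^2/(2\eta)$ and $b^*\ge0$.

*Step 3: a lower bound for $v$.* By (2.7) and Lemma 2.2, $v\le4\ell/\sqrt\eta$. So (2.12) gives
$$b(\ell)\le4\eta^{-1/2}e^{\kappa\ell}+o(1).$$
Steps 1 and 2 apply equally to $K^+$, with $\xi_i-1$ in place of $\xi_i$. Denote the resulting functions by $Q^+$ and $b^+$. Then $b^+$ obeys the same bound.

Let $x\in\partial K$ and $0\le s\le1$. The point $x_s=x+su/t$ lies in $K^+$, and $\xi_i(x_s)\ge\xi_i(x)-1$ for all $i$. By convexity in $\ell$ and monotonicity in the $\xi_i$,
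$$L(x,\ell)\le Q(x,\ell+1)\le Q^+(x_s,\ell+3).$$
Lemma 2.2 gives $\int L\,d\nu\le4b^+(\ell+3)$. From (2.10),
$$\liminf v(\ell)\ge\big(A_0\ell-16\sqrt\eta\,e^{\kappa(\ell+3)}\big)_+.\tag{2.13}$$

*Step 4: a change of variables.* Put $\Omega(\ell)=1/(e^{\kappa\ell}-1)$ and $\omega=-\Omega'=\kappa\Omega(1+\Omega)$. For fixed $\delta>0$ define
$$T(x)=x+\frac1t\int_\delta^\infty w(x,\ell)\,\omega(\ell)\,d\ell .$$
This map is Lipschitz. It is injective, being the gradient of a strictly convex function. Hence
$$1\ge\gamma(T(K))=\int_K\det DT\;e^{-\langle x,T-x\rangle-|T-x|^2/2}\,d\gamma .$$
Jensen's inequality for $\gamma$ conditioned on $K$ gives
$$\psi(F(t))\ge\int_K\Big(\log\det DT-\langle x,T-x\rangle-\tfrac12|T-x|^2\Big)d\gamma.\tag{2.14}$$

On $K$ we have $|T-x|=O(1/t)$ and $\langle x,T-x\rangle\le\int_\delta^\infty L\omega$. By (2.5), the matrix $P(\ell)=\mathrm{Id}+\int_\ell^\infty\Pi\omega$ is at most $(1+\Omega(\ell))\mathrm{Id}$. Therefore
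$$\log\det DT=\int_\delta^\infty\operatorname{tr}(P^{-1}\Pi)\,\omega\ \ge\int_\delta^\infty\kappa\Omega\operatorname{tr}\Pi .$$
Substituting in (2.14) and using (2.11),
$$\psi(F(t))\ge\int_\delta^\infty\big(\kappa\Omega v-\kappa\Omega^2a\big)\,d\ell-o(1).$$

Integration by parts, (2.12) and Tonelli's theorem give
$$\int_\delta^\infty\kappa\Omega^2a\le\int_0^\infty b^*\,(-\kappa\Omega^2)'+o(1)=\int_0^\infty\frac{\kappa^2s}{2}\,\Omega(s)\big(\Omega(s)+e^{-\kappa s}\big)v(s)\,ds+o(1).$$
Also $\int_0^\delta\kappa\Omega v\le4\delta/\sqrt\eta$, because $\kappa\Omega(\ell)\le1/\ell$. Thus
$$\psi(F(t))\ge\int_0^\infty\kappa\,k(\kappa s)\,v(s)\,ds-\frac{4\delta}{\sqrt\eta}-o(1),\tag{2.15}$$
where
$$k(s)=\frac1{e^s-1}\Big[1-\frac s2\Big(\frac1{e^s-1}+e^{-s}\Big)\Big].$$

The function $k$ is positive, since $s/(e^s-1)\le1$ and $se^{-s}<1$. Expanding in powers of $e^{-s}$,
$$\int_0^\infty s\,k(s)\,ds=\sum_{j\ge1}\frac1{j^2}-\sum_{j\ge2}\frac{j-1}{j^3}-\sum_{j\ge2}\frac1{j^3}=1 .$$
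In (2.15) let $t\to\infty$, then $\delta\to0$, then $\eta\to0$. By (2.13) and Fatou's lemma, $\psi(p_0)\ge A_0$. ∎

Lemma 2.3 does not depend on $n$. This lets us simulate unequal thresholds by adding many variables.

**Theorem 2.2.** For every $\varepsilon>0$ there are $t_0$ and $h_0\in(0,1)$ with the following property. Let $t\ge t_0$, let $u_1,\dots,u_n$ be any unit vectors in any dimension, and let $t_1,\dots,t_n\le t$. Put
$$K(s)=\{x:\langle x,u_i\rangle\le t_i+s\text{ for all }i\},\qquad p=\gamma(K(0)).$$
Then
$$\gamma(K(h/t))\le p+h\big(\psi(p)+\varepsilon\big),\qquad0<h\le h_0.\tag{2.16}$$

*Proof.* Suppose first that the $u_i$ form a basis and all $t_i=t$. For $t\le y\le t+h/t$, Lemma 2.2 gives $F(y)-F(t)\le5h$. Apply Lemma 2.3 at each such $y$ and integrate. Since $\psi$ is uniformly continuous, (2.16) follows.

In general put $b_i=t-t_i\ge0$. For $\alpha\in(0,1)$ and new independent standard normal variables $Z_{ij}$, let
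$$X_{ij}=\sqrt{1-\alpha^2}\,\langle X,u_i\rangle+\alpha Z_{ij},\qquad1\le j\le\big\lceil e^{b_i^2/(2\alpha^2)}\big\rceil.\tag{2.17}$$
These variables are centered, with unit variances and a nonsingular covariance matrix, so the first case applies to them. By Theorem A.4, $\max_{i,j}X_{ij}\to\max_i(b_i+\langle X,u_i\rangle)$ in $L^1$ as $\alpha\to0$. The limit has a continuous distribution function, so (2.16) passes to the limit. ∎

### 2.3. The three families

**Theorem 2.3.** There is a function $\varepsilon(\tau)\to0$ such that, for large $\tau$, every $W$ in (G), (D) or (N) has a density satisfying
$$g\le\psi(G)+\varepsilon(\tau).$$

*Proof.* Fix $\varepsilon>0$ and take $h_0$ from Theorem 2.2. All error terms below are uniform over the family and over the level.

*Family (G).* Let $F$ be the distribution function of $M$, and put $t=\tau+\sqrt\tau$. Apply (2.16) to finite index sets, with all $t_i=y\le t$, and use separability. This gives
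$$F(y+h/t)-F(y)\le h\big(\psi(F(y))+\varepsilon\big).$$
So $F$ is Lipschitz on $(-\infty,t]$, with $F'\le t(\psi(F)+\varepsilon)$ there.

By Theorem A.2, $\log F$ is concave. Hence $F'\le-\log F(t-1)$ on $[t,\infty)$, and this bound tends to zero by Theorem A.3. Since $t/\tau\to1$, the claim follows.

*Family (N).* Write the variables as $b_i+\sigma_i\langle X,u_i\rangle$. Fix $y$ and put $t_i=(y-b_i)/\sigma_i$. Form $K(s)$ from the indices with $t_i\le\tau$. The other indices change $F(y)$ by at most $nP(\langle X,u_1\rangle>\tau)\le1/\tau$. Their densities above $y$ sum to at most $1$. As $\sigma_i\ge1$,
$$F(y+h/\tau)-F(y)\le\gamma(K(h/\tau))-\gamma(K(0))+h/\tau\le h\big(\psi(F(y))+\varepsilon+o(1)\big).$$
Divide by $h$ and let $h\to0$.

*Family (D).* Lift $A$ to a periodic subset of $\mathbb R^d$ and put $\rho=\operatorname{dist}(Y,A)$. Each Voronoi cell is star-shaped about its center. So the density of $\rho$ is $r^{d-1}$ times a nonincreasing function. Equivalently,
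$$e^xg(x)\text{ is nondecreasing}.\tag{2.18}$$
In particular $g\le1-G\le1$.

Fix $x$ and rescale the torus so that the corresponding radius is $\sqrt d$. Then $G(x)=P(\rho^2\ge d)$ and $G(x+h)\le P(\rho^2\ge d-2h)$. Fix $0<\delta<h<h_0/2$, and put
$$s=d^{-1/3},\qquad t=d^{1/6}+d^{1/12}.$$

Represent $Y=Y_0+sX$, with $Y_0$ uniform and independent of $X$. As a point of the torus, $Y$ is also independent of $X$. For $a\in A$ put
$$q_a=|a-Y_0|^2,\qquad u_a=\frac{a-Y_0}{\sqrt{q_a}},\qquad t_a=\frac{q_a+s^2d-d}{2s\sqrt{q_a}}.$$
Then
$$|Y-a|^2-d=2s\sqrt{q_a}\,\big(t_a-\langle X,u_a\rangle\big)+s^2(|X|^2-d).\tag{2.19}$$
The last term tends to zero in probability.

Given $Y_0$, form $K(\cdot)$ from the finitely many $a$ with $q_a\le d+s^2d+d^{1/4}$. Since $t_a$ increases with $q_a$, these satisfy $t_a\le t$.

If the point nearest to $Y_0$ has $q_a<d-\sqrt d$, then $\rho^2\le d-\sqrt d+O_P(d^{1/3})$. Otherwise $s\sqrt{q_a}\ge(1-o(1))t$ for all $a$. So (2.19) gives
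$$G(x+h)\le E\gamma\big(K((h+\delta)/t)\big)+o(1).\tag{2.20}$$

Next let $a^*$ be the point nearest to $Y$. The vector $a^*-Y$ is independent of $X$. On the event $\rho^2\le d$ we therefore have
$$q_{a^*}=|a^*-Y+sX|^2\le d+s^2d+O_P(d^{1/6}).$$
So on this event $a^*$ is one of the points defining $K$, except with probability $o(1)$. By (2.19) and $g\le1$,
$$E\gamma(K(0))\le P(\rho^2\ge d-\delta)+o(1)\le G(x)+\delta+o(1).\tag{2.21}$$

For $c\le1$ the map $p\mapsto p+c\,\psi(p)$ is concave and nondecreasing on $[0,1]$. Combine (2.16), (2.20), (2.21) and Jensen's inequality, and let $\delta\to0$ after $d\to\infty$. With (2.18) this gives
$$(1-e^{-h})g(x)\le G(x+h)-G(x)\le h\big(\psi(G(x))+\varepsilon\big)+o(1).$$
Since $h$ and $\varepsilon$ can be taken arbitrarily small, the proof is complete. ∎

## 3. Rényi entropy of dependent extremes

Let $W_k$ be any sequence from (G), (D) or (N) with $\tau_k\to\infty$. Write $G_k$ for its distribution function and $g_k$ for its right-continuous density. Put $\varepsilon_k=\varepsilon(\tau_k)$ and
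$$J_k(p)=g_k(G_k^{-1}(p)),\qquad0<p<1 .$$
In (G) and (N), $J_k(p)/p$ is nonincreasing by Theorem A.2. In (D), $J_k(p)+p$ is nondecreasing by (2.18). In each case $g_k>0$ on $\{0<G_k<1\}$. The substitution $p=G_k(x)$ gives
$$\int g_k^\beta=\int_0^1J_k^{\beta-1},\qquad H_1(g_k)=-\int_0^1\log J_k,\qquad G_k^{-1}(q)-G_k^{-1}(p)=\int_p^q\frac1{J_k}.\tag{3.1}$$
The same formulas hold for the Gumbel law with $\psi$ in place of $J_k$. Theorem 2.3 says that
$$0<J_k\le\psi+\varepsilon_k.\tag{3.2}$$

**Theorem 3.1.** For every such sequence and every $\beta\in(0,\infty]$,
$$\liminf H_\beta(g_k)\ge H_\beta(\lambda),\qquad\liminf\operatorname{Var}W_k\ge\pi^2/6 .$$
Moreover, for $0<p<q<1$,
$$\liminf\big(G_k^{-1}(q)-G_k^{-1}(p)\big)\ge\Lambda^{-1}(q)-\Lambda^{-1}(p).$$

*Proof.* Each entropy and each quantile difference in (3.1) is a nonincreasing functional of $J_k$, and so is $H_\infty(g_k)=-\log\|J_k\|_\infty$. Replace $J_k$ by $\psi+\varepsilon$ and let $\varepsilon\downarrow0$, using monotone convergence. For the variance, apply Fatou's lemma to
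$$\operatorname{Var}W_k=\iint_{p<q}\big(G_k^{-1}(q)-G_k^{-1}(p)\big)^2\,dp\,dq.\tag{3.3}$$
∎

**Theorem 3.2.** Let $W_k$ be as above and put $c_k=G_k^{-1}(1/e)$. The following are equivalent.

1. $W_k-c_k$ converges in law to $\Lambda$.
2. $\sup_x|g_k(x+c_k)-\lambda(x)|\to0$.
3. $H_\beta(g_k)\to H_\beta(\lambda)$ for some $\beta\in(1,\infty)$.
4. $H_\beta(g_k)\to H_\beta(\lambda)$ for every $\beta\in(1,\infty]$.

They all hold if $H_\beta(g_k)\to H_\beta(\lambda)$ for some $\beta\in(0,1]$, or if $\operatorname{Var}W_k\to\pi^2/6$.

*Proof.* Suppose that $H_\beta(g_k)\to H_\beta(\lambda)$ for some finite $\beta\ne1$. By (3.2), the function $(\psi+\varepsilon_k)^{\beta-1}-J_k^{\beta-1}$ has constant sign. By (3.1), its integral tends to zero. For $\beta=1$ the same is true of $\log(\psi+\varepsilon_k)-\log J_k$. So $J_k\to\psi$ in measure.

The monotonicity of $J_k(p)/p$, or of $J_k(p)+p$, makes this convergence locally uniform on $(0,1)$. Since $\psi$ vanishes at both endpoints, (3.2) then gives
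$$\sup_{0<p<1}|J_k(p)-\psi(p)|\to0.\tag{3.4}$$
By (3.1), this implies 1 and 4. Under 1 the distribution functions converge uniformly. Since $g_k=J_k(G_k)$ on $\{0<G_k<1\}$ and $g_k\le\varepsilon_k$ elsewhere, (3.4) also implies 2.

Clearly 4 implies 3, and 2 implies 1. Now assume 1. In (G) and (N) the functions $\log G_k$ are concave. In (D), $G_k$ is a convex function of $e^{-x}$. In either case, pointwise convergence to a smooth limit implies locally uniform convergence of the derivatives. This gives (3.4) again.

Finally suppose that $\operatorname{Var}W_k\to\pi^2/6$. On $\{p<q\}$, the quantile differences in (3.3) dominate the functions $\int_p^q(\psi+\varepsilon_k)^{-1}$. These converge in $L^2$ to $\Lambda^{-1}(q)-\Lambda^{-1}(p)$, and the norms of the two sequences have the same limit. So the quantile differences converge in $L^2$ too. By monotonicity they converge pointwise, which gives 1. ∎

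**Theorem 3.3.** For maxima of iid standard normal variables, regarded in (G) or in (N), we have $H_\beta(g_k)\to H_\beta(\lambda)$ for all $\beta\in(0,\infty]$, and $\operatorname{Var}W_k\to\pi^2/6$. In (D) there are sets $A$, one in each dimension, for which the conditions of Theorem 3.2 hold. In particular, (1.1) is sharp in every family.

*Proof.* For $n$ iid normal variables the two normalizations are asymptotically equal, so take $\tau=\sqrt{2\log n}$. Theorem A.4 gives condition 1 and convergence of the variance. This also settles $\beta>1$.

Let $\beta<1$, and let $\Phi$ and $\varphi$ be the normal distribution function and density. If $p=\Phi(y)^n$, then
$$J(p)=\frac{\psi(p)}\tau\cdot\frac{\varphi(y)}{\psi(\Phi(y))}.$$
The last ratio is asymptotic to $y$ as $y\to\infty$. So for large $n$ we have $J\ge\psi/3$ where $y\ge\tau/2$. The range $y<\tau/2$ contributes at most
$$\tau^{1-\beta}\big(n\Phi(\tau/2)^{n-1}\big)^\beta\int\varphi^\beta\to0$$
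to $\int g^\beta$. Dominated convergence in (3.1) settles $\beta<1$. The case $\beta=1$ follows from Theorem 3.1 and the inequality $H_1\le H_\beta$, on letting $\beta\uparrow1$.

In (D), fix $d$ and take $n$ independent uniform points of $\mathbb R^d/\mathbb Z^d$. Place balls of volume $v/n$ around them. As $n\to\infty$, the first two moments of the uncovered volume tend to $e^{-v}$ and $e^{-2v}$. So the centered distribution function of $W$ tends to $\Lambda$ in probability. For each $d$ choose a realization within $1/d$ of $\Lambda$ in the uniform norm. ∎

Theorem 3.1 would be natural if every limit law were that of a Gumbel variable plus an independent shift. This is false already in (G).

**Theorem 3.4.** Let $V_1,V_2$ be independent with law $\Lambda$. There is a sequence in (G), with $\tau_k\to\infty$, that converges in law after centering to
$$V=\max\big(V_1+V_2,\ \sqrt2\,V_1,\ \sqrt2\,V_2\big).$$
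There is no $c>0$ and no variable $S$ independent of $V_1$ such that $V$ has the law of $cV_1+S$.

*Proof.* Let $Y_i,Z_j$, $1\le i,j\le n$, be independent standard normal variables, and let $b_n$ be as in Theorem A.4. Let $M$ be the maximum of the variables
$$\frac{Y_i+Z_j}{\sqrt2},\qquad Y_i+(\sqrt2-1)b_n,\qquad Z_j+(\sqrt2-1)b_n .$$
With $t=2\sqrt{\log n}$ we have $EM/t\to1$, and $t(M-\sqrt2\,b_n)$ converges in law to $V$.

These variables have unit variances and, for large $n$, nonnegative means. By (2.17), $M$ can be approximated within $o(1/t)$ in $L^1$ by a maximum of centered jointly Gaussian variables of unit variance. This gives the sequence.

For $x\le0$ we have $P(V\le x)=\exp(-2e^{-x/\sqrt2})$, because $V_1,V_2\le x/\sqrt2$ then implies $V_1+V_2\le x$. For $x>0$ the probability is strictly smaller than this expression. So it is not a real analytic function of $x$. On the other hand,
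$$P(cV_1+S\le x)=E\exp\big(-e^{-x/c}e^{S/c}\big)$$
is a Laplace transform evaluated at $e^{-x/c}$, and is real analytic. ∎

We have not determined the full class of limit laws in (G).

## Appendix A

**Theorem A.1** (Gaussian interpolation; see Talagrand, 2011, Section 1.3). Let $Z,Z'$ be independent standard Gaussian vectors and $Z_\rho=\rho Z+\sqrt{1-\rho^2}\,Z'$. If $\chi(x,y)$ is smooth with bounded first and second derivatives, then for $0<\rho<1$
$$\frac d{d\rho}E\chi(Z,Z_\rho)=E\sum_i\partial_{x_i}\partial_{y_i}\chi(Z,Z_\rho).$$

**Theorem A.2** (consequence of Prékopa, 1973). The distribution function of the supremum of an almost surely bounded separable Gaussian process, with arbitrary means, is log-concave.

**Theorem A.3** (Gaussian concentration; see Ledoux, 2001, Section 7.1). If $M$ is as in (G) and $r\ge0$, then $P(M\ge EM+r)$ and $P(M\le EM-r)$ are each at most $e^{-r^2/2}$.

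**Theorem A.4** (see Resnick, 1987, Sections 1.5 and 2.1). Let $M_n$ be the maximum of $n$ iid standard normal variables. There are $b_n=\sqrt{2\log n}+o(1)$ such that $\sqrt{2\log n}\,(M_n-b_n)$ converges to $\Lambda$ in law and in all moments.
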